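# Isolated critical points for minimizers of convex integral functionals of the gradient in the plane and the generalized Strong Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimizers of $\int L(\nabla u)\,dx$ in planar domains. The lagrangean $L\ge0$ is convex and finite near the origin, $L(0)=0$, and its sublevel sets are uniformly comparable to discs centred at the origin. We prove that the gradient of every nonconstant minimizer is locally bounded away from zero outside a discrete set if and only if $L$ is differentiable at the origin and vanishes nowhere else. These are Cellina's conditions for the Strong Maximum Principle. No further smoothness, strict convexity, growth or doubling is assumed. If $L$ also has a continuous positive definite Hessian off the origin, the same conditions are equivalent to the Strong Maximum Principle for the difference of any two locally Lipschitz minimizers. Without the assumption on the sublevel sets, the ordinary Strong Maximum Principle does not even imply unique continuation.

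**Key words:** *Strong Maximum Principle, critical points, unique continuation, comparison theorems, convex variational problems*

**Mathematical Subject Classification (2020):** 49N60, 35B50, 35B60, 35J70

## 1 Introduction

A nonconstant harmonic function has no interior extremum. In two variables much more is true: its gradient has only isolated zeros. The first property is known to survive in variational problems with no usable Euler–Lagrange equation, and our purpose is to show that the second one survives with it.

Consider the functional
$$\int_\Omega L(\nabla u(x))\,dx,\tag{1.1}$$
where $L\ge0$ is convex and $L(0)=0$. For rotationally invariant $L$ in dimension $n>1$, A. Cellina [7] proved that the Strong Maximum Principle (SMP) for minimizers is equivalent to the pair of conditions
$$(\mathbf H_1)\quad \partial L^*(0)=\{0\},\qquad\qquad(\mathbf H_2)\quad\partial L(0)=\{0\}.$$
The first says that $L$ vanishes only at the origin, the second that it is differentiable there. Goncharov and Santos [11] extended this theorem to $L=f\circ\rho_F$, where $\rho_F$ is the Minkowski functional of any convex body with the origin in its interior. They also proposed a *generalized* SMP, in which the constant is replaced by another minimizer, the *test function*. They proved it for certain conical test functions when $(\mathbf H_1)$ fails.

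For $L=|\xi|^p$ in the plane, nonconstant minimizers have isolated critical points [1, 6, 15], and Manfredi [15] deduced the strong comparison principle. The underlying fact is the quasiregularity of the gradient, which comes from a bound on the ratio of the eigenvalues of $D^2L$. See [3] and [4, Chapter 16] for this class of equations, and [12, 16] for weights and lower order terms. Xu [19] has recently proved that the critical set of a nonconstant planar infinity harmonic function is discrete. For general degenerate lagrangeans, the results of [8, 14] concern the continuity of the gradient rather than its zeros.

Here we work in the plane and replace ellipticity by the following condition:

$(\mathbf R)$ *there is $\Lambda\ge1$ such that $L(\xi)\le L(\eta)$ whenever $\Lambda|\xi|\le|\eta|$.*

It holds for every $f\circ\rho_F$, and for every $L$ lying between two positive multiples of $|\xi|^p$. It allows corners, affine pieces, infinite values, and arbitrarily flat or almost linear behaviour at the origin.

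Our main result (Theorem 4 in Section 5) is that, **under $(\mathbf R)$, all nonconstant minimizers have discrete critical sets if and only if $(\mathbf H_1)$ and $(\mathbf H_2)$ hold**. For the lagrangeans of [7] and [11] in the plane, SMP is therefore equivalent to this much stronger property, and also to unique continuation. As far as we know, the discreteness is new even for $|\xi_1|^p+|\xi_2|^p$ with $p\ne2$, and for radial lagrangeans without doubling. Example 1 shows that SMP may hold while unique continuation fails when $(\mathbf R)$ is violated by a factor $(\log\log(1/|\xi|))^2$. In Section 6 we assume in addition that $L$ is elliptic off the origin, and obtain the generalized SMP for locally Lipschitz minimizers with an arbitrary test function.

The proof imitates the formula $\Delta\log|\nabla u|=2\pi\sum m_a\delta_a$ for harmonic functions, which was extended to linear equations in [2]. In Section 3 we construct a matrix valued substitute for the logarithm, with bounds depending on $\Lambda$ alone. The construction starts from the classical hodograph method, and the fields it produces are entropies in the sense of conservation laws. Section 4 derives local estimates of the gradient from below.

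## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^2$ is open and connected. The function $L:\mathbb R^2\to[0,+\infty]$ is convex, lower semicontinuous and finite near the origin, and $L(0)=0$. We denote by $L^*$ its conjugate, by $\square$ the infimal convolution, and by $J$ the rotation through $\pi/2$.

A *minimizer* is a function $u\in W^{1,1}_{\rm loc}(\Omega)$ which, on each disc $B\Subset\Omega$, gives a finite minimum to $\int_BL(\nabla\,\cdot\,)\,dx$ in $u+W_0^{1,1}(B)$. Its *critical set* is
$$\operatorname{Crit}(u):=\Big\{x\in\Omega:\ \operatorname*{ess\,inf}_U|\nabla u|=0\ \text{ for every neighbourhood }U\text{ of }x\Big\}.$$
For $u\in C^1$ this is the usual notion. A set is *discrete* if it has no accumulation point in the domain considered.

Recall that a nonconstant planar quasiregular map is open and discrete, has positive local degree, and has nonzero Jacobian almost everywhere [4].

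We call $L$ *regular* if it is smooth and $D^2L$ is positive definite, constant near the origin and constant near infinity. Its minimizers are then smooth solutions of the uniformly elliptic equation
$$\operatorname{tr}\big(D^2L(\nabla u)\,D^2u\big)=0.\tag{2.1}$$
In particular, $\det D^2u\le0$ and $(\partial_1u,-\partial_2u)$ is quasiregular.

Minimizers need not be unique, so we cannot expect regular approximations to converge to a prescribed one. The following weaker property suffices.

**Lemma 1** *Assume $(\mathbf R)$, $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $u$ be a minimizer and $B\Subset\Omega$ a disc. There exist regular lagrangeans $L_j$, satisfying $(\mathbf R)$ with the constant $2\Lambda$ and converging to $L$ locally uniformly in $\operatorname{int}\operatorname{dom}L$, and minimizers $u_j$ for $L_j$ in $B$, with $\nabla u_j$ bounded in $\mathrm L^1(B)$, such that:*

**(i)** *for each $\alpha>0$ there is $\beta>0$ for which, a.e. in $B$,*
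$$|\nabla u|>\alpha\ \Rightarrow\ \liminf|\nabla u_j|\ge\beta,\qquad\limsup|\nabla u_j|>\alpha\ \Rightarrow\ |\nabla u|\ge\beta;$$

**(ii)** *if $L$ is finite and superlinear, then for each $\alpha$ there is $\beta$ for which $\liminf|\nabla u_j|\le\alpha$ implies $|\nabla u|\le\beta$, a.e. in $B$.*

**Proof.** Set
$$G_j:=\max\Big\{\big(L+|\cdot|/j\big)\,\square\,j|\cdot|^2,\ \ 2j\big(|\cdot|^2-j^2\big)\Big\}+|\cdot|^2/j .$$
Sums and maxima preserve $(\mathbf R)$. So does this infimal convolution, since each of its sublevel sets is a union of sums of a sublevel set of the first term and a centred disc. The function $G_j$ is uniformly convex, and it is quadratic near the origin and near infinity.

Let $L_j(\xi)$ be the average of $G_j(T\xi)$ against a smooth probability density on the matrices $\|T-I\|\le1/(3j)$ with barycentre $I$. Then $L_j$ is regular, satisfies $(\mathbf R)$ with $2\Lambda$, and converges as stated. With $L^{(N)}:=L\,\square\,N|\cdot|$ we also have
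$$L_j\ge G_j\ge L^{(N)}-N^2/(4j).\tag{2.2}$$

Let $m:=\int_BL(\nabla u)$, and let $m_N$ be the infimum of $\int_BL^{(N)}(\nabla\,\cdot\,)$ on $u+W_0^{1,1}(B)$. We claim that $m_N\uparrow m$. By $(\mathbf R)$ and convexity, $L$ is either globally Lipschitz or superlinear. In the first case the claim is trivial. In the second, the gradients of almost minimizers of these problems are equi-integrable as $N\to\infty$. A weak limit $w$ satisfies $\int_BL^{(N)}(\nabla w)\le\sup_Km_K$ for all $N$, and monotone convergence gives the claim.

Let $v_j$ be mollifications of $u$ multiplied by $1-1/j$. Then $v_j\to u$ in $W^{1,1}(B)$, and $\nabla v_j(\overline B)$ is a compact subset of $\operatorname{int}\operatorname{dom}L$. By Jensen's inequality, after replacing $(L_j)$ by a subsequence, $\limsup\int_BL_j(\nabla v_j)\le m$. Let $u_j$ be the minimizer for $L_j$ with boundary values $v_j$. The $\mathrm L^1$ bound follows from (2.2) and $(\mathbf H_1)$.

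The function $u+(u_j-v_j)/2$ is a competitor for $m_N$, and $L^{(N)}$ is Lipschitz. Hence (2.2) gives $\liminf\int_BL_j\big(\tfrac12(\nabla u_j+\nabla v_j)\big)\ge m_N$ for all $N$. Put
$$D_j(\xi,\eta):=\tfrac12L_j(\xi)+\tfrac12L_j(\eta)-L_j\big(\tfrac12(\xi+\eta)\big)\ge0 .$$
We have shown that $\int_BD_j(\nabla u_j,\nabla v_j)\to0$. Along a subsequence, $D_j(\nabla u_j,\nabla v_j)\to0$ and $\nabla v_j\to\nabla u$ a.e.

In (i) we may take $\alpha$ small. By $(\mathbf H_1)$ and $(\mathbf H_2)$, $L$ is not affine on any segment issuing from the origin. So there are $\beta,\delta>0$ such that $D_j(\xi,\eta)\ge\delta$ for $|\xi|\le\beta$, $|\eta|=\alpha$ and large $j$. Since $D_j$ does not decrease when the segment $[\xi,\eta]$ is prolonged, the same holds for $|\eta|\ge\alpha$. Both implications follow.

In (ii), $L$ is affine on a segment joining $\nabla u(x)$ to a point of $\{|\xi|\le\alpha\}$. Its slope there is bounded in terms of $\alpha$, so superlinearity bounds $|\nabla u(x)|$. ∎

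**From here to the end of Section 4, $L$ is regular and satisfies $(\mathbf R)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\Lambda$.**

We write
$$\sigma:=\nabla L(\xi),\qquad A:=D^2L(\xi),\qquad\kappa:=\langle\xi,\sigma\rangle=L(\xi)+L^*(\sigma).$$
The function $\kappa$ has positive derivative along the rays of the $\xi$-plane and along those of the $\sigma$-plane. Thus $\Gamma_t:=\{\kappa=t\}$ is a smooth Jordan curve, star-shaped in both planes. The functions
$$r(t):=\max_{\Gamma_t}|\xi|,\qquad s(t):=\max_{\Gamma_t}|\sigma|$$
are increasing homeomorphisms of $]0,+\infty[$.

**Lemma 2** *With $r=r(t)$ and $s=s(t)$ we have*
$$t\le rs\le2\Lambda t,\qquad|\xi|\ge\frac r{2\Lambda}\ \text{ and }\ |\sigma|\ge\frac s{2\Lambda}\ \text{ on }\Gamma_t,\qquad\int_{\Gamma_t}\Big(\frac{|d\xi|}r+\frac{|d\sigma|}s\Big)\le C.$$

**Proof.** On $\Gamma_t$ both $L$ and $L^*$ are at most $t$. By $(\mathbf R)$, $L\le t$ on the disc of radius $r/\Lambda$, so Fenchel's inequality gives $rs/\Lambda\le2t$. The lower bounds follow from $|\xi||\sigma|\ge t$.

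Divide $\xi$ by $r$ and $\sigma$ by $s$, and use Minty's coordinate $p=\xi+\sigma$. By monotonicity $q=\xi-\sigma$ is a $1$-Lipschitz function of $p$, and $4\kappa=|p|^2-|q|^2$. On the curve, $|p|\le2$ and $|p|-|q|\ge1/(2\Lambda)$. Hence its outer unit normal $n$ in the $p$-plane satisfies $\langle n,p\rangle\ge c$. The integral of $\langle n,p\rangle$ is twice the enclosed area, so the length is at most $C$. ∎

Define levels $t_k$, $k\in\mathbb Z$, by
$$r(t_0)=1,\qquad\min\Big\{\frac{r(t_{k+1})}{r(t_k)},\ \frac{s(t_{k+1})}{s(t_k)}\Big\}=2.\tag{2.3}$$
Put $h(t):=k$ for $t_k\le t<t_{k+1}$, and $h(\xi):=h(\kappa(\xi))$. Thus $h$ counts how many times the gradient and the flux have *both* doubled. By Lemma 2,
$$|h(\xi)|\le C+\big|\log_2|\xi|\big|,\qquad h(\xi)\le C+\log_2^+|\xi|.\tag{2.4}$$

## 3 A logarithm associated to the lagrangean

For $L=|\xi|^2/2$ the matrix in the next theorem is $\log|\xi|\,I$, and $\Phi$ is the complex logarithm when $e=(1,0)$.

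**Theorem 1** *Let $L$ be regular and satisfy $(\mathbf R)$. There is a smooth $2\times2$ matrix function $S$ on $\mathbb R^2\setminus\{0\}$, vanishing at a point of $\Gamma_{t_0}$ and with $DS=O(1/|\xi|)$ at the origin, such that the following holds for each unit vector $e$.*

**(i)** *The branches of $\Phi(\xi):=S(\xi)e+(\arg\xi)Je$ satisfy $D\Phi=\psi A+\omega J$, where the scalar functions $\psi,\omega$ have no common zero.*

**(ii)** *If $k:=h(\xi)-h(\xi')\ge0$, then*
$$|S(\xi)-S(\xi')|\le C(1+k),\qquad\big\langle(S(\xi)-S(\xi'))e,e\big\rangle\ge ck-C.\tag{3.1}$$

**Proof.** *Step 1. Construction.* The cofactor matrix $\hat A=J^TAJ$ is uniformly elliptic and has divergence free rows. Let $\psi$ solve
$$\operatorname{div}(\hat A\nabla\psi)=2\pi\,\partial_e\delta_0,\qquad\psi(\infty)=0.$$
To obtain it, cut off the explicit dipole for the constant matrix $\hat A(0)$. The resulting error is smooth, compactly supported and of zero mean, and the Lax–Milgram theorem removes it. The flux of $\hat A\nabla\psi$ around the origin is zero. So there is a single valued $\omega$ with
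$$\nabla\omega=J\hat A\nabla\psi,\qquad\omega(\infty)=0.\tag{3.2}$$

The map $g:=(\psi,\omega)$ is quasiregular. Up to linear changes of variables it is meromorphic near $0$, with a simple pole, and holomorphic near infinity. It is therefore a homeomorphism of the sphere exchanging $0$ and $\infty$, and $|\xi||g(\xi)|$ is bounded. At a critical point of $\psi$ its level set would branch [13], which is impossible. Hence $g$ is an orientation preserving diffeomorphism of the punctured plane.

Equation (3.2) says exactly that the form
$$d\Phi:=\psi\,d\sigma+\omega\,Jd\xi\tag{3.3}$$
is closed. By integration by parts and Green's formula, its period on a circle about the origin, with outer normal $n$, is
$$\oint(\psi\,d\sigma-J\xi\,d\omega)=J\oint\big(\psi\hat An-\xi\langle\hat A\nabla\psi,n\rangle\big)\,|d\xi|=2\pi Je .$$
Thus $\Phi-(\arg\xi)Je$ is single valued. We normalize it to vanish at a fixed point of $\Gamma_{t_0}$. It is then linear in $e$ and defines $S$, and (i) holds.

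*Step 2. An area identity.* Rotate the coordinates so that $e=(1,0)$. Then $\Phi_1=\langle Se,e\rangle$ is single valued. Put
$$M(t):=\max_{\Gamma_t}\max\{s(t)|\psi|,\ r(t)|\omega|\},\qquad M^*:=\sup_tM(t)<\infty,$$
and $X:=\psi\sigma+\omega J\xi$. By Lemma 2,
$$2\pi\le\int_{\Gamma_t}|d\Phi|\le CM(t),\qquad\max_{\Gamma_t}|X|\le CM(t).\tag{3.4}$$

Let $t_k\le t'<t\le t_{k+1}$ and $|\nu|=1$. Along the ray $\xi\in\mathbb R^+\nu$ we have $\langle\nu,d\Phi\rangle=\psi\,d\langle\nu,\sigma\rangle$, where $\langle\nu,\sigma\rangle$ is positive and increasing. If $s(t)\le2s(t')$, it follows that $\langle\nu,\Phi\rangle$ changes by at most $2M^*$ between $\Gamma_{t'}$ and $\Gamma_t$. Otherwise $r(t)\le2r(t')$, and we argue in the same way along the ray $\sigma\in\mathbb R^+\nu$. There $\langle J\nu,d\Phi\rangle=\omega\,d\langle\nu,\xi\rangle$, and $\arg\xi$ changes by at most $\pi$. Using two orthogonal directions $\nu$ and (3.4), and then summing over $k$, we get
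$$|S(\xi)e-S(\xi')e|\le CM^*\big(1+|h(\xi)-h(\xi')|\big).\tag{3.5}$$

The map $\Psi:=\Phi-X$ satisfies
$$d\Psi=-\sigma\,d\psi-J\xi\,d\omega,\qquad d\Psi_1\wedge d\Psi_2=\kappa\,d\psi\wedge d\omega.\tag{3.6}$$
By Stokes' theorem, the function $E(t):=\oint_{\Gamma_t}\Psi_1\,d\Psi_2$ therefore satisfies
$$E(t)-E(t')=\int_{\{t'<\kappa<t\}}\kappa\,d\psi\,d\omega .$$
Expanding $\Psi=\Phi-X$ and integrating by parts, we find
$$E(t)=\oint_{\Gamma_t}\Phi_1\,d\Phi_2-\frac12\oint_{\Gamma_t}\det(X,d\Phi)+\frac t2\oint_{\Gamma_t}(\psi\,d\omega-\omega\,d\psi).$$
Up to sign, the last term is $t$ times the area enclosed by the Jordan curve $g(\Gamma_t)$. This area is at most $4M(t)^2/t$. So (3.4) gives
$$|E(t)-2\pi\Phi_1(\xi)|\le CM(t)^2\qquad\text{for }\xi\in\Gamma_t.\tag{3.7}$$
Together with (3.5), this yields for $t'<t$
$$E(t)-E(t')\le C\big[(1+h(t)-h(t'))M^*+M(t)^2+M(t')^2\big].\tag{3.8}$$

*Step 3. A lower bound for the area.* For $0<\delta<1$ consider the ring
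$$W_\delta(t):=\{\xi:\ |h(\xi)-h(t)|\le1+\log_2(1/\delta)\}.$$
We claim that there is $C_0=C_0(\Lambda)\ge2$ such that
$$M(t)\ge C_0\delta M^*\quad\Longrightarrow\quad\int_{W_\delta(t)}\kappa\,d\psi\,d\omega\ge\delta^4(M^*)^2.\tag{3.9}$$

Replace $\xi,\sigma,\psi,\omega$ by $\xi/r(t)$, $\sigma/s(t)$, $s(t)\psi/M^*$, $r(t)\omega/M^*$, keeping the labels of the curves $\Gamma_T$. We may thus assume $r(t)=s(t)=M^*=1$. We work in the $(\psi,\omega)$-plane with the maximum norm.

The curve $g(\Gamma_t)$ contains a point of norm $M(t)$. Consider the square of side $M(t)$ centred there. It lies in one of the half-planes $\pm\psi\ge\delta$, $\pm\omega\ge\delta$. Since $g(\Gamma_t)$ surrounds the origin, it contains an arc that runs inside the square from the centre to the boundary.

By Lemma 2 we can cut this arc into at most $C$ pieces, on each of which the variation of $(\xi,\sigma)$ is below a small constant depending on $\Lambda$. One piece $\gamma$ has diameter $\ell$, with $cC_0\delta\le\ell\le1$. On $\gamma$ the matrix with columns $\sigma,J\xi$ is bounded and has determinant at least $1/(2\Lambda)$. Integration by parts in (3.6) then gives
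$$|\Psi(p)-\Psi(q)|\ge c\ell\qquad\text{if }p,q\in\gamma,\ |p-q|\ge\ell/2.\tag{3.10}$$

Choose $t'<t$ with $\max\{r(t'),s(t')\}=\delta$. The triples $(\psi,\sigma,s)$ and $(\omega,\xi,r)$ play symmetric roles in what follows, so assume $r':=r(t')\le s(t')=\delta$. The arc $\gamma$ lies in a square of side $\ell$, contained in the same half-plane, and joins two opposite sides of it. Extend this square vertically, within the half-plane, to a rectangle $R$ of height $H:=\delta/r'\ge1$. Fix a branch of $\Psi$ on $R$.

Let $G$ be the part of $R$ covered by the curves $g(\Gamma_T)$ with $T\ge t'$. If $g(\Gamma_T)$ meets $R$, then $M^*=1$ implies $\min\{r(T),s(T)\}\le1/\delta$. By (2.3) it follows that $G\subset g(W_\delta(t))$. With $w:=\kappa\mathbf 1_G$, Lemma 2 and (3.6) give on $R$
$$|\partial_\omega\Psi|\le r'+\frac{Cw}\delta,\qquad|\partial_\psi\Psi|\le\delta+\frac{Cw}{r'},\qquad|\partial_\psi\Psi|\le1+Cw.\tag{3.11}$$

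Suppose that $\int_Rw<\delta^4$. Call a vertical or horizontal section of $R$ *good* if the integral of $w$ along it is at most $\delta^2$. In each direction, the sections that are not good correspond to a set of coordinates of measure at most $\delta^2$.

By the first inequality in (3.11), $\Psi$ oscillates by at most $C\delta$ on each good vertical section. On some horizontal section the integral of $w$ is at most $\delta^4/H=\delta^3r'$. By the second inequality, $\Psi$ oscillates by at most $C\delta$ there as well. Hence $\Psi$ is within $C\delta$ of a single constant on all good vertical sections.

Every point of a good horizontal section is within $2\delta^2$ of a good vertical one. By the third inequality, the same bound therefore holds on all good horizontal sections. For $C_0$ large, $\gamma$ contains two points of good sections at distance at least $\ell/2$. Now (3.10) gives $\ell\le C\delta$, which is false for $C_0$ large. This proves (3.9).

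*Step 4. Conclusion.* Take $t_*$ with $M(t_*)\ge M^*/2$. Let $\delta_0:=1/(2C_0)$ and $\delta<\delta_0$. If $1\le m\le M^*$, then by (3.8) the integral of $\kappa\,d\psi\,d\omega$ over $\{|h-h(t_*)|\le m\}$ is at most $C_1(M^*)^2$, with $C_1=C_1(\Lambda)$. Choose $m=m(\delta,\Lambda)$ so that this set contains more than $C_1\delta^{-4}$ disjoint rings $W_\delta(t)$ on each side of $W_{\delta_0}(t_*)$.

If $M^*\ge m$, then (3.9) provides levels $t^-<t^+$, one on each side, with $M(t^\pm)<C_0\delta M^*$. Applying (3.9) at $t_*$ and then (3.8), we obtain
$$\delta_0^4(M^*)^2\le E(t^+)-E(t^-)\le C\big(mM^*+\delta^2(M^*)^2\big).$$
Fix $\delta=\delta(\Lambda)$ so small that the last term is absorbed. In either case we conclude that $M^*\le C$. The first inequality in (3.1) now follows from (3.5).

By (3.4), $M(t)\ge c$ for every $t$. So (3.9) applies at every level with one $\delta=\delta(\Lambda)$. Summing over disjoint rings gives $E(t)-E(t')\ge c(h(t)-h(t'))-C$ for $t'<t$. The second inequality in (3.1) follows from (3.7). ∎

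## 4 Local estimates

Let $u$ be a nonconstant solution of (2.1) in a disc, and let $\theta:=\arg\nabla u$. The zeros $a$ of $\nabla u$ are isolated and have indices $-m_a\le-1$. Put $\mu:=\sum m_a\delta_a$. Away from the zeros, Theorem 1(i) gives
$$\operatorname{div}\Phi(\nabla u)=\psi\operatorname{tr}(AD^2u)+\omega\operatorname{tr}(JD^2u)=0,$$
that is,
$$\sum_i\partial_i\big[S_{ik}(\nabla u)\big]=(J\nabla\theta)_k,\qquad k=1,2.\tag{4.1}$$
Near a zero $a$ the equation has constant coefficients, so $|D^2u|/|\nabla u|=O(1/|x-a|)$. Thus $S(\nabla u)$ belongs to $W^{1,1}_{\rm loc}$ and has at most logarithmic singularities. Taking the divergence of (4.1), we arrive at an analogue of Jensen's formula:
$$\int\operatorname{tr}\big(S(\nabla u)D^2\eta\big)\,dx=2\pi\int\eta\,d\mu\tag{4.2}$$
for all compactly supported $\eta\in W^{2,2}$.

Set $\tau:=\max\{-h(\nabla u),0\}$, which belongs to $\mathrm L^2_{\rm loc}$ by (2.4). Up to a controlled error, (4.2) makes $\tau$ a supersolution of the adjoint of a uniformly elliptic operator in nondivergence form. The next proof adapts the doubling and reverse Hölder arguments known for such operators (cf. [9]). We denote by $\|\cdot\|_{p,\rho}$ the $\mathrm L^p$ norm with respect to normalized area on the disc $B_\rho$.

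**Theorem 2** *Let $L$ be regular and satisfy $(\mathbf R)$, and let $u$ be a nonconstant solution of (2.1) near $\overline B_{\rho_3}$. For concentric discs of radii $\rho_1\le\rho_2<\rho_3$,*
$$\|\tau\|_{2,\rho_2}+\mu(B_{\rho_2})\le C\Big(\|\tau\|_{1,\rho_1}+\big\|1+\log^+|\nabla u|\big\|_{2,\rho_3}\Big),\tag{4.3}$$
*where $C$ depends only on $\Lambda$ and the ratios of the radii.*

**Proof.** By scaling let $\rho_3=1$, and denote the bracket in (4.3) by $K$. By (3.1) and (2.4), the symmetric part of $S(\nabla u)$ can be written as $-\tau\mathbf a+\mathbf b$. Here $\mathbf a(x)$ is symmetric and measurable, $cI\le\mathbf a\le CI$, and $|\mathbf b|\le C(1+\log^+|\nabla u|)$. Thus
$$\int\tau\operatorname{tr}(\mathbf aD^2\eta)\,dx+2\pi\int\eta\,d\mu=\int\operatorname{tr}(\mathbf bD^2\eta)\,dx.\tag{4.4}$$

First take $\eta=(1-|x|^2)_+^m$. For $m$ large, $\operatorname{tr}(\mathbf aD^2\eta)\ge(1-|x|^2)^{m-2}$ on $\rho_1\le|x|\le1$. With $\rho:=(1+\rho_2)/2$ this gives
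$$\int_{B_\rho}\tau\,dx+\mu(B_\rho)\le CK.$$

Next let $0\le\chi\le1$ be a smooth cut-off, supported in $B_\rho$ and equal to $1$ on $B_{\rho_2}$. Put $Y:=\|\chi^2\tau\|_{\mathrm L^2}$. In two variables uniform ellipticity implies the Cordes condition. So by [18] there is $v\in W^{2,2}(B_1)$ with
$$\operatorname{tr}(\mathbf aD^2v)=\chi^2\tau,\qquad\|v\|_{W^{2,2}}\le CY.$$
In particular, $\|v\|_{\mathrm L^\infty}+\|\nabla v\|_{\mathrm L^4}\le CY$. With $\eta=\chi^2v$, (4.4) and Hölder's inequality yield
$$Y^2\le CY\big(K+\|\chi\tau\|_{\mathrm L^{4/3}}\big)\le CY\big(K+\sqrt{YK}\big).$$
Hence $Y\le CK$. ∎

An integral bound still allows the gradient to be very small on a thin set. We exclude this by showing that such a set would contain almost straight paths in all directions, and would therefore enclose a triangle. Confining a connected set to a thin strip is a device used in [17, 8]. The local bound on the Jacobian below is the one behind the Monge–Ampère measure considered in [14].

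**Theorem 3** *Let $L$ be regular and satisfy $(\mathbf R)$. Let $u$ solve (2.1), with $\nabla u\ne0$, near $\overline B_3$. If $\|h(\nabla u)\|_{\mathrm L^2(B_3)}\le K$, then $|h(\nabla u)|\le C(\Lambda,K)$ in $B_1$.*

**Proof.** In this proof the constants may also depend on $K$. We may assume that $\nabla u$ is nonconstant, and hence open. Take a branch of $\theta$ on $B_3$, with mean value $\bar\theta$, and set
$$Z:=S(\nabla u)+(\theta-\bar\theta)J.$$
By (3.1), (4.1) and the standard inequality $\|\theta-\bar\theta\|_{\mathrm L^2}\le C\|\nabla\theta\|_{W^{-1,2}}$,
$$\|Z\|_{\mathrm L^2(B_3)}\le C.\tag{4.5}$$
For all points $y,y'$ and every unit vector $e$,
$$|Z(y)-Z(y')|\le C\big(1+|Z(y)e-Z(y')e|\big),\qquad|Z(y)|\le C\big(1+|Z(y)e|\big).\tag{4.6}$$
Indeed, by (3.1) the component along $e$ controls the increment of $h$, and hence that of $S$. The component along $Je$ then controls the increment of $\theta$. The second inequality follows in the same way, and it is enough to bound $|Z|$ on $B_1$.

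*Step 1.* Fix $e$ and put $\zeta:=Ze$. Since $\det D\Phi=\psi^2\det A+\omega^2>0$, the map $\zeta$ is open and $\det D\zeta\le0$. Also $\operatorname{div}\zeta=0$, so that
$$-2\det D\zeta=\sum_{i,k}\partial_i\partial_k(\zeta_i\zeta_k),$$
and $\zeta=J\nabla P$ for some function $P$. As $\det D^2P\le0$, the extrema of $P$ on a disc are attained on its boundary. By (4.5), testing the identity with a cut-off and choosing a suitable circle of radius between $2$ and $3$, we find $C_2=C_2(\Lambda,K)$ with
$$\int_{B_2}|\det D\zeta|\,dx\le C_2,\qquad\operatorname*{osc}_{B_2}P\le C_2.\tag{4.7}$$

Let $y\in B_{3/2}$, and suppose that $q:=\zeta(y)$ is large. By (4.7), the coarea formula and Sard's theorem, $|\zeta-q|$ has a regular value $\varrho\in[C_2,C_2+1]$ such that
$$\int_\Sigma|d\zeta|\le2C_2<2\pi\varrho,\qquad\Sigma:=B_2\cap\{|\zeta-q|=\varrho\}.$$
The set $\Sigma$ contains no closed curve. Otherwise $\zeta$ would map the enclosed region onto a bounded open set whose boundary lies in a proper arc of a circle, which is impossible.

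By (4.5), a point $y'\in\Sigma$ nearest to $y$ satisfies $|y'-y|\le C/|q|$. The component of $\Sigma$ through $y'$ leaves every compact subset of $B_2$. For $z$ on this component,
$$P(z)-P(y')=\langle\nabla P(z),z-y'\rangle-\int_{y'}^z\langle x-y',d\nabla P(x)\rangle .$$
Therefore $|\langle Jq,z-y'\rangle|\le C$. So the component stays within $C/|q|$ of the line $y+\mathbb Rq$. On it, and on the segment $[y,y']$, we have $|\zeta-q|\le C$.

If $|Z(y)|$ is large, then by (4.6) the matrix $Z(y)$ is invertible and $|Z(y)e|\ge c|Z(y)|$. We can thus give $q$ any direction by choosing $e$. Using (4.6) once more, we obtain:

$(*)$ *If $y\in B_{3/2}$ and $|Z(y)|$ is large, then for every line through $y$ there is a path in $\overline B_{1/4}(y)$, from $y$ to the boundary circle, which stays within $C/|Z(y)|$ of that line and on which $|Z-Z(y)|\le C$.*

*Step 2.* Suppose that $x\in B_1$ and $|Z(x)|$ is large. Apply $(*)$ to five lines through $x$, making the angles $0,\frac1{10},\dots,\frac4{10}$ with a fixed axis. Three of the paths end on the same side of $x$. They follow three radii $R_1,R_2,R_3$ of $B_{1/4}(x)$, listed in angular order, whose mutual angles lie between $\frac1{10}$ and $\frac4{10}$.

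On the second path choose a point $y$ that projects to the midpoint of $R_2$. Apply $(*)$ to the line through $y$ perpendicular to $R_2$. Whichever way the new path goes, it crosses the thin strip about $R_1$ or the one about $R_3$, because $\frac18\tan\frac4{10}<\frac14$. The corresponding old path crosses the strip about the new line, because $\frac18\sec\frac4{10}<\frac14$. These two paths join the two pairs of opposite sides of one parallelogram, so they meet.

We obtain a closed curve on which $|Z-Z(x)|\le C$. Within the three strips it is homotopic to the boundary of a triangle whose inradius is bounded below. Hence it winds around a disc $D$ of fixed radius. Since $Ze$ is an open map, $|Ze-Z(x)e|\le C$ on $D$. Now (4.5) and (4.6) bound $|Z(x)|$. ∎

## 5 Critical points under the hypotheses $(\mathbf H_1)$ and $(\mathbf H_2)$

We return to the general lagrangeans of Section 2.

**Theorem 4 (isolated critical points)** *Let $L:\mathbb R^2\to[0,+\infty]$ be convex, lower semicontinuous and finite near the origin, with $L(0)=0$, and assume $(\mathbf R)$. The following statements are equivalent, where $\Omega$ ranges over all planar domains.*

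**(i)** *$L$ satisfies $(\mathbf H_1)$ and $(\mathbf H_2)$.*

**(ii)** *Every nonconstant minimizer of (1.1) has a discrete critical set.*

**(iii)** *Every minimizer whose gradient vanishes on a set of positive measure is constant.*

*If they hold and $L$ is finite and superlinear, then all minimizers are locally Lipschitz.*

**Proof.** (i)⇒(ii). Let $B\Subset\Omega$ be a disc on which $u$ is not constant, and take $L_j,u_j$ from Lemma 1. The objects of Sections 2–4 associated with them carry the index $j$.

By Lemma 1(i), there is a set $V\subset B$ of positive measure on which $|\nabla u_j|$ is bounded below uniformly for large $j$. So $\tau_j\le N$ on $V$ for some $N$. Given $\varepsilon>0$, on a small disc $B_\rho$ about a density point of $V$ we have
$$\|\tau_j\|_{1,\rho}\le N+\varepsilon\|\tau_j\|_{2,\rho}.$$
The functions $\log^+|\nabla u_j|$ are bounded in $\mathrm L^2(B)$. Hence Theorem 2, with the radii $\rho,\rho,2\rho$ and $\varepsilon$ small, bounds $\|\tau_j\|_{2,\rho}$.

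Applying Theorem 2 along chains of discs, we find that $h_j(\nabla u_j)$ is bounded in $\mathrm L^2_{\rm loc}(B)$ and that the measures $\mu_j$ are locally bounded. Along a subsequence, the zeros of $\nabla u_j$ therefore accumulate in $B$ only at a discrete set $\Sigma_0$. By Theorem 3, $h_j(\nabla u_j)$ is bounded, for large $j$, on each compact subset of $B\setminus\Sigma_0$.

It remains to convert this into a bound on the gradient. Since $L_j\to L$ uniformly near the origin, along any subsequence and for any levels $t^j$ we have
$$r_j(t^j)\to0\iff s_j(t^j)\to0.\tag{5.1}$$
The direct implication is a consequence of $(\mathbf H_2)$. The converse follows from $(\mathbf H_1)$, because $|\nabla L_j(\xi)|\ge L_j(\xi)/|\xi|$ and this quotient increases along rays.

By (2.3), one of $r_j,s_j$ is exactly halved in passing from $t_k^j$ to $t_{k-1}^j$. Starting from $r_j(t_0^j)=1$ and using (5.1), we see by induction that $\liminf_jr_j(t^j_{-k})>0$ for every $k$. By Lemma 2, $|\nabla u_j|$ is thus bounded below locally in $B\setminus\Sigma_0$, uniformly for large $j$. Lemma 1(i) gives $\operatorname{Crit}(u)\cap B\subset\Sigma_0$.

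In particular, $u$ is nonconstant on every disc that overlaps $B$. Since $\Omega$ is connected, (ii) follows.

If $L$ is finite and superlinear, then (5.1) also holds with $\infty$ in place of $0$. The same induction bounds $|\nabla u_j|$ from above, locally in $B\setminus\Sigma_0$. The bound extends across $\Sigma_0$ because $\nabla u_j$ is open or constant. Lemma 1(ii) gives the last assertion of the theorem.

(ii)⇒(iii) is immediate.

(iii)⇒(i). If $(\mathbf H_1)$ fails, then by $(\mathbf R)$ the function $L$ vanishes near the origin. Every function with small gradient is then a minimizer, and (iii) fails.

If $(\mathbf H_2)$ fails, then by $(\mathbf R)$ we have $L(\xi)\ge k|\xi|$ for some $k>0$. Choose $N$ and $\varrho>0$ with $L=L^{(N)}$ on $\{|\xi|\le2\varrho\}$. Let $B$ be the unit disc. Take a smooth cut-off $0\le\chi\le1$, supported in a disc of radius $\delta$ centred on $\partial B$, equal to $1$ near that centre, and with $\int|\nabla\chi|\le C\delta$.

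Take a smooth nonzero boundary datum $\varphi\ge0$, supported in $\{\chi=1\}$ and so small that it satisfies the bounded slope condition with constant $\varrho$. By the Hilbert–Haar theorem [10, Chapter 1], the problem for $L^{(N)}$ has a solution $u$ among Lipschitz functions, with $|\nabla u|\le\varrho$. By density, $u$ minimizes in $W^{1,1}$. Since $L\ge L^{(N)}$, it is a minimizer for $L$ too. Comparison with $u^+$ shows that $u\ge0$.

Put $w:=\min\{u,\lambda\}$ with $\lambda>0$ small, and compare $u$ with $u-(1-\chi)w$. This gives
$$k\int_B(1-\chi)|\nabla w|\le\int_B(1-\chi)L(\nabla w)\le N\lambda\int_B|\nabla\chi|.$$
By Sobolev's inequality, $\|(1-\chi)w/\lambda\|_{\mathrm L^2}\le C\delta$, with $C$ independent of $\lambda$ and $\delta$. Letting $\lambda\to0$, we see that $\{u>0\}$ has area at most $C\delta^2$. For small $\delta$ this contradicts (iii). ∎

**Corollary 1** *Let $F\subset\mathbb R^2$ be compact and convex with $0\in\operatorname{int}F$. Let $f:[0,+\infty[\,\to[0,+\infty]$ be convex, lower semicontinuous and finite near $0$, with $f(0)=0$ and $f\not\equiv0$. Then SMP holds for $f\circ\rho_F$ if and only if all its nonconstant minimizers have discrete critical sets.*

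**Proof.** Condition $(\mathbf R)$ holds, with $\Lambda$ equal to the ratio of the maximum and the minimum of $\rho_F$ on the unit circle. By [11, Section 4], SMP is equivalent to $(\mathbf H_1)$ and $(\mathbf H_2)$. ∎

The next example shows that this equivalence depends on the shape of the sublevel sets.

**Example 1** *Let $\varepsilon(\rho):=(\log\log(1/\rho))^{-2}$. There is an even convex lagrangean, smooth with $D^2L>0$ off the origin, such that*
$$L(\xi)=\tfrac12\big(\xi_1^2+\varepsilon(|\xi|)^2\xi_2^2\big)\quad\text{near the origin.}$$
*It satisfies $(\mathbf H_1)$, $(\mathbf H_2)$ and SMP for continuous minimizers. Nevertheless, it has a nonconstant $C^1$ minimizer that vanishes on an open set.*

Put $l:=\log(1/|\xi|)$. Let $\mathcal E$ denote any term satisfying $|\mathcal E|+|\xi||\nabla\mathcal E|\le l^{-1}(\log l)^C$ for small $\xi$. Differentiation gives $A=\operatorname{diag}(1,\varepsilon^2)+\mathcal E$, so that $\frac12\varepsilon^2I\le A\le2I$ near the origin. We extend $L$ by cutting it off and adding a large multiple of a suitable convex radial function that vanishes near $0$.

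SMP follows from a radial barrier, as in [5]. A small positive solution of
$$q'(\rho)=-\frac{4q}{\rho\,\varepsilon(q)^2}$$
never reaches zero, because $\int_0\varepsilon(q)^2\,dq/q=\infty$. The function $x\mapsto\int_{|x|}^Rq$ is then an arbitrarily small positive subsolution in an annulus, vanishing on the outer circle. By weak comparison, a nonnegative continuous minimizer that is positive at a point is positive on every disc $B\Subset\Omega$ centred there. Maxima are treated by evenness.

We construct the minimizer by prescribing $x$ as a multivalued function of $\xi=\nabla u$. The conditions that $Dx$ be symmetric and $\operatorname{tr}(\hat A\,Dx)=0$ read
$$\nabla x_2=-Jb\nabla x_1,\qquad b=\begin{pmatrix}A_{22}/A_{11}&-2A_{12}/A_{11}\\0&1\end{pmatrix}.\tag{5.2}$$
A change of the independent variable with Jacobian matrix $T$ replaces $b$ by $TbT^T/\det T$. In the variable $\eta=(\xi_1,\varepsilon\xi_2)$ we get $b=\varepsilon I+\mathcal E$.

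Next make the locally conformal substitution $\eta_1+i\eta_2=\exp(-e^\lambda)$, where $\lambda=\lambda_1+i\lambda_2$ ranges over the half-strip $\Pi=\{\lambda_1>R,\ |\lambda_2|<1\}$ with $R$ large. Then $l=e^{\lambda_1}\cos\lambda_2+O(\log\lambda_1)$. The new matrix $b$ differs from $(\lambda_1+\log\cos\lambda_2)^{-2}I$ by a term of size $O(\lambda_1^Ce^{-\lambda_1})$ whose gradient is $O(\lambda_1^C)$. Hence $\lambda_1^2b\to I$ in $C^{1/2}$ on pieces of $\Pi$ of unit length, as $\lambda_1\to\infty$.

By exhaustion and the maximum principle, there is a solution of $\operatorname{div}(b\nabla x_1)=0$ in $\Pi$ with $x_1=\lambda_2$ on $\partial\Pi$ and $|x_1|\le1$. Define $x_2$ by (5.2). By the Schauder estimates, the translates of $x_1$ converge in $C^1$ to the unique bounded harmonic function in the strip with boundary values $\pm1$, namely $\lambda_2$. Therefore
$$\nabla x_1\to(0,1),\qquad\lambda_1^2\,\nabla x_2\to(1,0)\qquad\text{as }\lambda_1\to\infty.$$
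So $x_2$ has a finite limit, which we take to be $0$. Far out, the level sets of $x_1$ are graphs over the $\lambda_1$-axis, and $x_2$ increases strictly to $0$ along them. Thus $x$ maps a part of $\Pi$ diffeomorphically onto a rectangle $]-1,1[\,\times\,]-\delta,0[$.

On this rectangle the field $\xi(x)$ is nonzero and curl free, and $\operatorname{div}\nabla L(\xi(x))=0$. Moreover, $\xi(x)\to0$ uniformly as $x_2\uparrow0$. Its extension by zero to $x_2\ge0$ is continuous and satisfies both equations in the sense of distributions. It is the gradient of the required minimizer.

## 6 The generalized Strong Maximum Principle with an arbitrary test function

Some hypothesis away from the origin is needed to compare two minimizers. For instance, if $L$ is affine near a point $\xi_0$, then all small Lipschitz perturbations of $\langle\xi_0,x\rangle$ are minimizers. We assume

$(\mathbf E)$ *$L$ is finite and of class $C^2$ on $\mathbb R^2\setminus\{0\}$, with positive definite Hessian there.*

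No bound is imposed on the eigenvalues of the Hessian, or on their ratio, near the origin.

**Theorem 5 (generalized Strong Maximum Principle)** *Let $L$ satisfy the standing assumptions of Section 2, $(\mathbf R)$ and $(\mathbf E)$. If $(\mathbf H_2)$ holds, then for any two locally Lipschitz minimizers $u,v$ in a planar domain $\Omega$, either $v-u$ is constant, or $v-u$ has no local extremum and $\nabla u\ne\nabla v$ almost everywhere. For superlinear $L$ this applies to all minimizers. If $(\mathbf H_2)$ fails, both conclusions fail already for $u\equiv0$.*

**Proof.** By $(\mathbf E)$ the lagrangean is strictly convex, so $(\mathbf H_1)$ holds. Assume $(\mathbf H_2)$. Then $L\in C^1$, and both functions satisfy the Euler–Lagrange equation. Suppose that $z:=v-u$ is nonconstant. Exchanging $u$ and $v$ if necessary, we may assume that $u$ is nonconstant. By Theorem 4, the open set $\Omega':=\Omega\setminus\operatorname{Crit}(u)$ has discrete complement, and so it is connected.

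Let $\xi$ range over a compact subset of $\mathbb R^2\setminus\{0\}$ and $\eta$ over a bounded set. With constants depending on $L$ and these sets,
$$\langle\nabla L(\eta)-\nabla L(\xi),\eta-\xi\rangle\ge c|\eta-\xi|^2,\qquad|\nabla L(\eta)-\nabla L(\xi)|\le C|\eta-\xi|.\tag{6.1}$$
For $\eta$ close to $\xi$ this follows from $(\mathbf E)$. For the remaining pairs it follows from strict convexity and compactness.

On a disc $B\Subset\Omega'$ define $\tilde z$ by $\nabla\tilde z=J\big(\nabla L(\nabla v)-\nabla L(\nabla u)\big)$. By (6.1), the map $(z,\tilde z)$ is quasiregular. If it were constant on one such disc, then by connectedness $z$ would be constant on $\Omega'$, and hence on $\Omega$. So it is open and has nonzero Jacobian a.e. It follows that $\nabla z\ne0$ a.e. and that $z$ has no local extremum in $\Omega'$.

A local minimum at a point $a\in\operatorname{Crit}(u)$ would therefore be strict. For small $\delta>0$, the function $(z(a)+\delta-z)^+$ would be nonzero and compactly supported in a small disc about $a$. Testing the difference of the two equations with it contradicts the strict monotonicity of $\nabla L$. Local maxima are excluded in the same way.

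For superlinear $L$, all minimizers are locally Lipschitz by Theorem 4. Finally, if $(\mathbf H_2)$ fails, the proof of Theorem 4 provides a nonconstant nonnegative Lipschitz minimizer that vanishes on a set of positive measure. ∎

In particular, let $\partial F$ be a $C^2$ curve of positive curvature, and let $f\in C^2(]0,+\infty[)$ with $f''>0$. For locally Lipschitz minimizers associated with $f\circ\rho_F$ in the plane, the generalized SMP holds with respect to every test function, in every domain, if and only if $f'(0^+)=0$.

## References

[1] G. Alessandrini, Critical points of solutions to the $p$-Laplace equation in dimension two, *Boll. Un. Mat. Ital. A (7)* **1** (1987), 239–246.

[2] G. Alessandrini, Critical points of solutions of elliptic equations in two variables, *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* **14** (1987), 229–256.

[3] G. Alessandrini, D. Lupo and E. Rosset, Local behavior and geometric properties of solutions to degenerate quasilinear elliptic equations in the plane, *Appl. Anal.* **50** (1993), 191–215.

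[4] K. Astala, T. Iwaniec and G. Martin, Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane, Princeton University Press, Princeton, 2009.

[5] S. Bertone, A. Cellina and E. M. Marchini, On Hopf's Lemma and the Strong Maximum Principle, *Comm. Partial Differential Equations* **31** (2006), 701–733.

[6] B. Bojarski and T. Iwaniec, $p$-harmonic equation and quasiregular mappings, *Banach Center Publ.* **19** (1987), 25–38.

[7] A. Cellina, On the Strong Maximum Principle, *Proc. Amer. Math. Soc.* **130** (2002), 413–418.

[8] D. De Silva and O. Savin, Minimizers of convex functionals arising in random surfaces, *Duke Math. J.* **151** (2010), 487–532.

[9] E. B. Fabes and D. W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, *Duke Math. J.* **51** (1984), 997–1016.

[10] E. Giusti, Direct Methods in the Calculus of Variations, World Scientific, Singapore, 2003.

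[11] V. V. Goncharov and T. J. Santos, Local estimates for minimizers of some convex integral functional of the gradient and the Strong Maximum Principle, *Set-Valued Var. Anal.* **19** (2011), 179–202.

[12] C.-Y. Guo and M. Kar, Quantitative uniqueness estimates for $p$-Laplace type equations in the plane, arXiv:1512.00673.

[13] P. Hartman and A. Wintner, On the local behavior of solutions of non-parabolic partial differential equations, *Amer. J. Math.* **75** (1953), 449–476.

[14] X. Lamy and R. Tione, Hyperbolic regularization effects for degenerate elliptic equations, arXiv:2601.04753.

[15] J. J. Manfredi, $p$-harmonic functions in the plane, *Proc. Amer. Math. Soc.* **103** (1988), 473–479.

[16] C. Mercuri, Unique continuation, nonexistence and bubbling for the critical $p$-Laplace equation II: the degenerate elliptic case and higher dimensions, arXiv:2611.06694.

[17] O. Savin, $C^1$ regularity for infinity harmonic functions in two dimensions, *Arch. Ration. Mech. Anal.* **176** (2005), 351–361.

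[18] G. Talenti, Sopra una classe di equazioni ellittiche a coefficienti misurabili, *Ann. Mat. Pura Appl.* **69** (1965), 285–304.

[19] K. Xu, Infinity-harmonic functions and inverse mean curvature flow clusters, arXiv:2607.06698.
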